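\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\CN}{\mathsf{CN}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\areal}{\ah_{\mathsf{real}}}
\newcommand{\abin}{\ah_{\mathsf{binary}}}
\newcommand{\asvm}{\ah_{\mathsf{SVM}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

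\title{Separating classification from regression\\ under overparameterization:\\ How much machinery is needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Muthukumar, Narang, Subramanian, Belkin, Hsu and Sahai on minimum-norm interpolation in the bi-level Gaussian ensemble. The theorem identifies three regimes: regression and classification both succeed, only classification succeeds, or both fail. Our proof reads all three off one pair of linear equations. Its only probabilistic inputs are Chebyshev's inequality and the fact that a tall Gaussian matrix is nearly an isometry, whose proof we include. A single calculation handles real and binary labels, and upper and lower bounds. It also gives the limiting errors at the two thresholds that the original statement leaves out. Separately, we give short proofs of the same authors' results on the support vector machine.
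\end{abstract}

\section{Introduction}

A linear predictor can be judged by its values, as in regression, or only by its signs, as in classification. Shrinking the predictor toward zero ruins it for the first task and makes no difference to the second. This matters in overparameterized models, because minimum-norm interpolation shrinks the signal when there are many other features with which to fit the data.

\citet{M21} turned this observation into a sharp theorem. They take $n$ samples and $n^p$ Gaussian features, of which $n^r$ are favored and carry a fraction $n^{-q}$ of the total variance. They show that regression passes from success to failure at $q=1-r$, while classification does so only at $q=(1-r)+(p-1)/2$.

Their proof is long, and it has two obstacles to overcome. First, binary labels depend nonlinearly on the features, so they are not a linear signal plus independent noise. Second, between the two thresholds the recovered signal tends to zero, so it must be estimated with small \emph{relative} error. The proof meets these obstacles by removing the true feature from the Gram matrix and studying quadratic forms in the inverse of what remains. This paper shows that both obstacles disappear if one works with the equations that define the interpolator instead of the formula that solves them.

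\subsection{Our contributions}

Our main contribution is a new proof of the three-regime theorem (Theorem~\ref{thm:main}), for the whole parameter range and every label noise level below $1/2$. After rescaling, the favored coefficients $b$ of the interpolator and its dual vector $v$ satisfy
\[
 b=\rho\,U^\top v,\qquad Ub+V^\top Vv=y,
\]
where $U$ and $V$ are tall Gaussian matrices, $y$ holds the labels, and $\rho$ is a scalar. Multiplying the second equation by $v^\top$ shows that the solution is bounded. Multiplying it by $U^\top$ identifies $b$. The proof therefore needs:
\begin{itemize}
\item no leave-one-out argument and no matrix inversion identity;
\item no Hanson--Wright inequality, effective ranks or trace estimates;
\item no splitting of the labels into signal and noise;
\item no separate treatment of the two kinds of labels, of upper and lower bounds, or of spiked and flat Gram matrices.
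\end{itemize}
The complete proof consists of Proposition~\ref{prop:loss} and Appendices~\ref{app:sucn}, \ref{app:regimes} and~\ref{app:lemmas}. It keeps exact constants, so it also settles the two boundary cases.

For completeness we also reprove, in slightly stronger form, the results of \citet{M21} on the hard-margin support vector machine (SVM). These are Theorem~\ref{thm:svm} and Corollary~\ref{cor:svm}. The proof of Theorem~\ref{thm:main} does not use them.

\section{Related work}

We first describe the existing arguments, and then the ideas that we borrow.

\subsection{Earlier proofs of the separation}

\citet{M21} express both test errors through the \emph{survival} of the true feature and the \emph{contamination} from the others, notions introduced by \citet{M20}. We keep this step. They then prove eight bounds: upper and lower, for each quantity, for each kind of label. Their tools are the Sherman--Morrison formula, the Hanson--Wright inequality, and the eigenvalue and trace lemmas of \citet{B20}. Those intermediate bounds are non-asymptotic and apply to general spectra. We do not reprove them, since the theorem does not need that generality.

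The method has been extended to many classes by \citet{S22} and \citet{WS23}, and to sparse signals by \citet{L25}. \citet{WS23} point out that the Gram matrix is flat when $q>1-r$ and spiked when $q<1-r$, and handle both cases with a new variant of the Hanson--Wright inequality. \citet{LX26} give a criterion for successful classification under more general spectra, based on effective ranks computed with the signal direction removed.

The simplest earlier analysis that we know, and the closest to ours, is that of \citet{MK22}. They split the features into two blocks and approximate a Gram matrix of each block by a multiple of the identity. We use the same two approximations. They go on to separate bias from variance, apply a push-through identity to the inverse Gram matrix, and compare the result with an idealized survival operator. Classification requires a further error bound. Their framework covers kernels and bounded orthonormal systems, which we do not treat. However, it bounds the classification error only from above, so it does not give the third regime. We replace everything after the two approximations with the three short steps of Appendix~\ref{app:solve}, which give both directions.

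\subsection{Insights from regression and single-index models}

It is well understood that many weak features act as a ridge penalty on the strong ones \citep{Z20,TB23}. \citet{Sh22} develops a related perturbation bound for misspecified labels, using the Woodbury identity, with a fixed number of strong features. Our survival factor $\tau$ is the corresponding ridge shrinkage. It agrees asymptotically with the exact calculation for regularly sampled Fourier features in \citet[Appendix~A]{M21}.

We treat binary labels through their correlation with the features, which points along the true direction. This idea, and the second-moment calculation that goes with it, are standard for single-index models \citep{Br82,PVY17}.

\subsection{Work on support vector proliferation}

For a single label vector, \citet{H21} proved that all training points are support vectors under much weaker conditions than those of \citet{M21}. They also noted that this extends the analysis of the SVM to all $q>1-r$. \citet{A21} located the transition for isotropic Gaussian features at $d\sim 2n\ln n$. Our proof for the isotropic case uses the leave-one-out criterion of \citet{H21}, and we claim no novelty for it. For general covariance we use diagonal dominance. Near-orthogonality is used in a similar way to control dual variables by \citet{F23}.

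\section{Setup}

The model is that of \citet{M21}.

\subsection{Basic notation}

We write $e_j$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. Let $\xi_n$ be random scalars, vectors or matrices, whose dimensions may depend on $n$. Then $\xi_n=\Op(\delta_n)$ means that $\|\xi_n\|/\delta_n$ is bounded in probability, and $\xi_n=\op(1)$ means that $\|\xi_n\|\to0$ in probability. For deterministic sequences, $f\sim g$ means $f/g\to1$.

\subsection{Data}

The feature vectors $\phi_1,\dots,\phi_n\in\R^d$ are independent with law $\mathcal N(0,\Sigma)$. They form the rows of the matrix $\Phi\in\R^{n\times d}$. The real labels are $Z_i=\ip{\phi_i}{\alpha^*}$. The binary label $Y_i$ is $\sgn(Z_i)$, flipped independently with a fixed probability $\nu^*\in[0,1/2)$. We collect the labels in vectors $Z,Y\in\R^n$.

\subsection{Estimators and test errors}

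\begin{definition}
The minimum-$\ell_2$-norm interpolators are $\areal:=\Phi^\dagger Z$ and $\abin:=\Phi^\dagger Y$, where $\Phi^\dagger$ is the pseudoinverse. The hard-margin SVM $\asvm$ minimizes $\|\alpha\|$ subject to $Y_i\ip{\phi_i}{\alpha}\ge1$ for all $i$.
\end{definition}

When $\Phi$ has rank $n$, each interpolator is the unique vector of the form $\Phi^\top\beta$ that fits its labels exactly.

\begin{definition}
For a fresh feature vector $\phi$, the excess regression and classification errors of $\ah$ are
\[
\reg(\ah):=\EE_\phi\ip{\phi}{\ah-\alpha^*}^2,\qquad
\cls(\ah):=\Pr\nolimits_\phi\bigl[\sgn\ip{\phi}{\ah}\ne\sgn\ip{\phi}{\alpha^*}\bigr].
\]
\end{definition}

\subsection{Featurization}

\begin{definition}[Bi-level ensemble]\label{def:bilevel}
Fix $p>1$, $0\le r<1$ and $0\le q\le p-r$. Put $d=\lfloor n^p\rfloor$, $s=\lfloor n^r\rfloor$ and $a=n^{-q}$. The matrix $\Sigma$ is diagonal. Its first $s$ entries equal $\lambda_H$ and its other $m:=d-s$ entries equal $\lambda_L$, where
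\[
\lambda_H:=\frac{ad}{s},\qquad \lambda_L:=\frac{(1-a)d}{m}.
\]
\end{definition}

\begin{remark}
The original theorem includes the endpoint $q=0$, which is degenerate. There $\lambda_L=0$, and the binary labels cannot be interpolated. Our definition reads $\abin$ as the least-squares solution of minimum norm, and we cover this case too.
\end{remark}

\section{When the SVM interpolates}

The following theorem links the two ways of training on binary labels.

\begin{theorem}\label{thm:svm}
Let $n\ge2$, and let $\Sigma$ be positive definite with vector of eigenvalues $\lambda$.
\begin{enumerate}
\item Suppose that
\begin{equation}\label{eq:svmcond}
\|\lambda\|_1\ge\max\bigl\{12\,n\sqrt{\ln n}\,\|\lambda\|_2,\ 32\,n\ln n\,\|\lambda\|_\infty\bigr\}.
\end{equation}
Then with probability at least $1-2/n$, we have $\asvm=\abin$ for all $Y\in\{\pm1\}^n$ simultaneously.
\item Suppose that $\Sigma=I_d$ and $d\ge n$. Then for each fixed $Y\in\{\pm1\}^n$, we have $\asvm=\abin$ with probability at least $1-ne^{-(d-n+2)/(2n)}$.
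\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:svm}.

\begin{remark}
This contains the theorem in Section~4 of \citet{M21}. Their first condition is $\|\lambda\|_1\ge72(n\sqrt{\ln n}\,\|\lambda\|_2+n^{3/2}\ln n\,\|\lambda\|_\infty+1)$, which implies \eqref{eq:svmcond}. Their second is $d>10n\ln n+n-1$, under which the failure probability in Part~2 is at most $n^{-4}$.
\end{remark}

\section{Generalization analysis in the bi-level ensemble}

We now come to the main theorem.

\subsection{Setup and result}

\begin{assumption}[$1$-sparse linear model]\label{as:sparse}
There is an index $t\le s$ such that $\alpha^*=e_t/\sqrt{\lambda_H}$.
\end{assumption}

Define
\[
q^*:=(1-r)+\frac{p-1}{2},\qquad \kappa_{\mathsf{bin}}:=(1-2\nu^*)\sqrt{2/\pi}>0.
\]

\begin{theorem}\label{thm:main}
In the bi-level ensemble, under Assumption~\ref{as:sparse}, the following limits hold in probability as $n\to\infty$.
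\begin{enumerate}
\item If $0\le q<1-r$, then $\reg(\areal)\to0$ and $\cls(\abin)\to0$.
\item If $1-r<q<q^*$, then $\reg(\areal)\to1$ and $\cls(\abin)\to0$.
\item If $q^*<q\le p-r$, then $\reg(\areal)\to1$ and $\cls(\abin)\to\frac12$.
\end{enumerate}
Moreover, the two limits are $\frac14$ and $0$ at $q=1-r$, and they are $1$ and $\frac1\pi\arctan(1/\kappa_{\mathsf{bin}})$ at $q=q^*$.
\end{theorem}

Parts 1--3 are the theorem in Section~5.1 of \citet{M21}. The boundary values are a by-product of our proof. For example, without label noise the classification error at $q=q^*$ tends to about $0.286$.

The same equations describe the SVM whenever regression has the null risk.

\begin{corollary}\label{cor:svm}
In the setting of Theorem~\ref{thm:main}, if $q>1-r$, then $\cls(\asvm)$ converges in probability to the same limit as $\cls(\abin)$.
\end{corollary}

\citet{M21} proved this for $p>2$, $q>\frac32-r$ and $q\ne q^*$, and the results of \citet{H21} extend it to the range above. Both arguments first show that every point is a support vector. The proof in Appendix~\ref{app:cor} does not need that step.

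\subsection{Path to analysis: One formula for both tasks}

For an estimate $\ah$, put $\theta:=\Sigma^{1/2}\ah$. Its survival and contamination are
\[
\SU:=\theta_t,\qquad \CN:=\|\theta-\theta_te_t\|.
\]
The next proposition is due to \citet{M21}. We include a proof.

\begin{proposition}\label{prop:loss}
Under Assumption~\ref{as:sparse}, we have $\reg(\ah)=(1-\SU)^2+\CN^2$. If $\SU>0$, then also $\cls(\ah)=\frac1\pi\arctan(\CN/\SU)$.
\end{proposition}

\begin{proof}
Write $\phi=\Sigma^{1/2}g$ with $g$ standard Gaussian. The predicted and true values are $\ip{g}{\theta}$ and $\ip{g}{e_t}$, so $\reg(\ah)=\|\theta-e_t\|^2$. The projection of $g$ onto a plane containing $\theta$ and $e_t$ has a uniformly distributed direction. Hence the two signs differ with probability $1/\pi$ times the angle between $\theta$ and $e_t$. That angle is $\arctan(\CN/\SU)$.
\end{proof}

It remains to find $\SU$ and $\CN$. For $q>0$, they are governed by
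\[
\rho:=\frac{n\lambda_H}{m\lambda_L}=\frac{na}{s(1-a)}\sim n^{1-r-q},\qquad \tau:=\frac{\rho}{1+\rho}.
\]
All errors will be measured by $\eps:=\sqrt{s/n}+\sqrt{n/d}$, which tends to zero.

\begin{theorem}[Survival and contamination]\label{thm:sucn}
In the setting of Theorem~\ref{thm:main}, let $q>0$. Put $\kappa=1$ for $\areal$ and $\kappa=\kappa_{\mathsf{bin}}$ for $\abin$. In both cases,
\begin{align}
\SU&=\tau\bigl(\kappa+\Op(\eps)\bigr),\label{eq:su}\\
\CN^2&=\Op(\tau^2\eps^2)+\frac nd\Bigl(1-\kappa^2\tau(2-\tau)+\Op(\eps)\Bigr).\label{eq:cn}
\end{align}
\end{theorem}

Both thresholds can be seen here. Regression needs $\tau\to1$, whereas classification needs only $\tau\gg\sqrt{n/d}$. We prove Theorem~\ref{thm:sucn} in Appendix~\ref{app:sucn} and substitute the exponents in Appendix~\ref{app:regimes}.

\begin{remark}
In the intermediate regime $\tau$ can be much smaller than $\eps$, so an additive error of $\eps$ in the favored coefficients would be useless. The proof estimates those coefficients \emph{divided by} $\tau$, so their error shrinks along with the signal. The dependence of the labels on the features causes no difficulty either. Our matrix approximations hold in operator norm, so they apply to every vector, however it depends on the data.
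\end{remark}

\appendix

\section{Support vector proofs}\label{app:svm}

Here we prove Theorem~\ref{thm:svm}. Suppose that $A:=\Phi\Phi^\top$ is invertible, and put $\beta:=A^{-1}Y$, so that $\abin=\Phi^\top\beta$. As in \citet{M21}, it is enough to show that $Y_i\beta_i\ge0$ for all $i$. Indeed, $\abin$ is feasible for the SVM, and every feasible $\alpha$ then satisfies
\[
\ip{\abin}{\alpha-\abin}=\sum_iY_i\beta_i\bigl(Y_i\ip{\phi_i}{\alpha}-1\bigr)\ge0 .
\]
This gives $\|\alpha\|^2\ge\|\abin\|^2+\|\alpha-\abin\|^2$.

\subsection{General covariance}

Put $\Lambda:=\|\lambda\|_1$ and $E:=A/\Lambda-I$. In the eigenbasis of $\Sigma$, a diagonal entry of $\Lambda E$ has the form $\sum_k\lambda_k(g_k^2-1)$, and an off-diagonal entry has the form $\sum_k\lambda_kg_kg_k'$. Here the $g_k,g_k'$ are independent standard Gaussians. We can write $g_kg_k'=\frac12(u_k^2-1)-\frac12(u_k'^2-1)$, with the independent standard Gaussians $u_k,u_k'=(g_k\pm g_k')/\sqrt2$. So Lemma~\ref{lem:chi} applies to every entry, with weights satisfying $\|w\|_2\le\|\lambda\|_2$ and $\|w\|_\infty\le\|\lambda\|_\infty$.

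Take $x=\Lambda/(2n)$ and $h=8n\ln n/\Lambda$ in that lemma. By \eqref{eq:svmcond}, we have $h\|\lambda\|_\infty\le\frac14$ and $2h^2\|\lambda\|_2^2\le\ln n$. Hence
\[
\Pr\bigl[|E_{ij}|\ge1/(2n)\bigr]\le2e^{-4\ln n+\ln n}=2n^{-3}.
\]
With probability at least $1-2/n$, all entries of $E$ are therefore below $1/(2n)$ in absolute value. On this event $\|Ez\|_\infty<\frac12\|z\|_\infty$ for every $z\ne0$, so $A$ is invertible. For any $Y\in\{\pm1\}^n$, the vector $z=\Lambda\beta$ satisfies $z=Y-Ez$. Thus $\|z\|_\infty\le2$, and then $\|z-Y\|_\infty<1$. So $\beta$ has the same signs as $Y$. \qed

\subsection{Isotropic covariance}

Now $A$ is almost surely invertible. Fix $i$, and let $\psi_i$ be the component of $\phi_i$ orthogonal to the other rows. The vector $\alpha':=\abin-\beta_i\psi_i$ lies in the span of those rows and fits their labels. It is therefore their minimum-norm interpolator, and it is independent of $\phi_i$. Since $Y_i=\ip{\phi_i}{\alpha'}+\beta_i\|\psi_i\|^2$, the Gaussian tail bound gives
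\[
\Pr[Y_i\beta_i<0]=\Pr\bigl[Y_i\ip{\phi_i}{\alpha'}>1\bigr]\le\EE\exp\Bigl(-\frac1{2\|\alpha'\|^2}\Bigr).
\]
Multiply the $n-1$ equations for $\alpha'$ by a fixed orthogonal matrix, chosen so that their right side becomes $\sqrt{n-1}\,e_1$. The new rows are again independent standard Gaussian vectors. Thus $\alpha'=\sqrt{n-1}\,\psi/\|\psi\|^2$, where $\psi$ is the component of the first new row orthogonal to the other $n-2$. As $\|\psi\|^2$ has law $\chi^2_{d-n+2}$, the last expectation equals
\[
\Bigl(1+\frac1{n-1}\Bigr)^{-(d-n+2)/2}=\Bigl(1-\frac1n\Bigr)^{(d-n+2)/2}\le e^{-(d-n+2)/(2n)}.
\]
A union bound over $i$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:sucn}: Survival and contamination}\label{app:sucn}

Take $n$ large enough that $m\ge n$. Let $T$ be the label vector in question, $Z$ or $Y$, and write
\[
\Phi=\begin{bmatrix}\sqrt{n\lambda_H}\;U&\ \sqrt{m\lambda_L}\;V^\top\end{bmatrix},\qquad y:=T/\sqrt n .
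\]
Here $U\in\R^{n\times s}$ has independent $\mathcal N(0,1/n)$ entries, and $V\in\R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries.

\subsection{Probabilistic estimates}

We use only the following facts about the data:
\begin{align}
U^\top U&=I_s+\Op(\eps),& V^\top V&=I_n+\Op(\eps),\label{eq:iso}\\
U^\top y&=\kappa e_t+\Op(\eps),& \|y\|^2&=1+\Op(\eps).\label{eq:lln}
\end{align}
Both matrices are tall, so \eqref{eq:iso} follows from Lemma~\ref{lem:tall}.

For \eqref{eq:lln}, put $g_{ij}:=\sqrt n\,U_{ij}$, so that $Z_i=g_{it}$. The $j$th entry of $U^\top y$ is the average of the $n$ independent variables $g_{ij}T_i$, each with second moment at most $3$. Their mean is $0$ for $j\ne t$. For $j=t$ it is $\EE g_{it}^2=1$ with real labels, and $(1-2\nu^*)\EE|g_{it}|=\kappa_{\mathsf{bin}}$ with binary labels. Hence $\EE\|U^\top y-\kappa e_t\|^2\le3s/n$. Also, $\|y\|^2$ has mean $1$ and variance at most $2/n$. Chebyshev's inequality gives \eqref{eq:lln}.

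\subsection{Solving the interpolation equations}\label{app:solve}

The interpolator lies in the row space of $\Phi$, so $\ah=\frac{\sqrt n}{m\lambda_L}\Phi^\top v$ for some $v\in\R^n$. The two blocks of $\theta=\Sigma^{1/2}\ah$ are then
\begin{equation}\label{eq:theta}
\theta=\bigl(b,\ \sqrt{n/m}\;Vv\bigr),\qquad\text{where } b:=\rho\,U^\top v,
\end{equation}
and the condition $\Phi\ah=T$ reads
\begin{equation}\label{eq:fit}
Ub+V^\top Vv=y.
\end{equation}

\paragraph{Step 1: The solution is bounded.}
Multiply \eqref{eq:fit} by $v^\top$ to get
\[
\|b\|^2/\rho+\|Vv\|^2=v^\top y\le\|v\|\,\|y\|.
\]
By \eqref{eq:iso}, with probability tending to one we have $\|Vv\|^2\ge\frac12\|v\|^2$ and $\|Ub\|^2\ge\frac12\|b\|^2$. The first inequality gives $v=\Op(1)$. Then $Ub=y-V^\top Vv=\Op(1)$, and the second gives $b=\Op(1)$. Neither bound depends on $\rho$.

\paragraph{Step 2: The favored block.}
By Step~1 and \eqref{eq:iso}, Equation~\eqref{eq:fit} becomes
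\begin{equation}\label{eq:v}
v=y-Ub+\Op(\eps).
\end{equation}
Multiply by $U^\top$. We have $U^\top v=b/\rho$ and $U^\top Ub=b+\Op(\eps)$, so \eqref{eq:lln} gives
\[
b/\rho=\kappa e_t-b+\Op(\eps).
\]
Since $1+1/\rho=1/\tau$, this says that
\begin{equation}\label{eq:b}
b=\tau\bigl(\kappa e_t+\Op(\eps)\bigr).
\end{equation}

\paragraph{Step 3: The unfavored block.}
Substitute \eqref{eq:b} into \eqref{eq:v}, recalling that $\tau\le1$. Expanding the square with \eqref{eq:iso} and \eqref{eq:lln}, we get
\begin{equation}\label{eq:tail}
\|Vv\|^2=\|y-\tau\kappa\,Ue_t\|^2+\Op(\eps)=1-2\tau\kappa^2+\tau^2\kappa^2+\Op(\eps).
\end{equation}

By \eqref{eq:theta}, we have $\SU=b_t$ and $\CN^2=\|b-b_te_t\|^2+\frac nm\|Vv\|^2$. Since $n/m=(n/d)(1+O(\eps))$, Equations~\eqref{eq:b} and~\eqref{eq:tail} give \eqref{eq:su} and~\eqref{eq:cn}. \qed

\section{Implications for the three regimes}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:regimes}

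First let $q>0$. Since $\rho\sim n^{1-r-q}$, the factor $\tau$ tends to $1$, $\frac12$ or $0$ according as $q$ is less than, equal to or greater than $1-r$.

\paragraph{Regression.}
Theorem~\ref{thm:sucn} with $\kappa=1$ and Proposition~\ref{prop:loss} give $\reg(\areal)=(1-\tau)^2+\op(1)$. The limits in the three cases are $0$, $\frac14$ and $1$.

\paragraph{Classification.}
Take $\kappa=\kappa_{\mathsf{bin}}>0$. By Theorem~\ref{thm:sucn}, we have $\SU>0$ with probability tending to one, and
\begin{equation}\label{eq:ratio}
\Bigl(\frac{\CN}{\SU}\Bigr)^2=\op(1)+\frac{n}{d\tau^2}\Bigl(\frac1{\kappa^2}-\tau(2-\tau)+\op(1)\Bigr).
\end{equation}
If $q\le1-r$, then $\tau$ is bounded away from zero and the right side tends to $0$. If $q>1-r$, then $\tau\sim\rho\to0$. The last parenthesis then tends to $1/\kappa^2$, and
\[
\frac n{d\tau^2}\sim n^{1-p-2(1-r-q)}=n^{2(q-q^*)}.
\]
Thus $\CN/\SU$ tends to $0$, $1/\kappa$ or $\infty$ according as $q$ is less than, equal to or greater than $q^*$. By Proposition~\ref{prop:loss}, the limits of $\cls(\abin)$ are $0$, $\frac1\pi\arctan(1/\kappa)$ and $\frac12$.

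\paragraph{The endpoint $q=0$.}
Here $\lambda_L=0$, so $\theta=(b,0)$, where $b$ solves the normal equations $U^\top Ub=U^\top y$. The estimates \eqref{eq:iso} and \eqref{eq:lln} do not involve $q$, and they give $b=\kappa e_t+\Op(\eps)$. Hence $\SU\to\kappa$ and $\CN\to0$, so both errors tend to zero. \qed

\subsection{Proof of Corollary~\ref{cor:svm}}\label{app:cor}

By the Karush--Kuhn--Tucker conditions, $\asvm=\frac{\sqrt n}{m\lambda_L}\Phi^\top v$, where $v_i=0$ unless the $i$th constraint is tight. So \eqref{eq:theta} still holds, and $\Phi\asvm=\sqrt n\,Kv$ with $K:=\rho\,UU^\top+V^\top V$. Put $y=Y/\sqrt n$. Complementary slackness gives $v^\top(Kv-y)=0$, and summing the constraints gives $y^\top(Kv-y)\ge0$. Subtracting and rearranging,
\[
(v-y)^\top K(v-y)\le(v-y)^\top(I-K)y .
\]
For $q>1-r$ we have $\rho\to0$, so $K=I+\op(1)$ by \eqref{eq:iso}. It follows that $v=y+\op(1)$. Hence $b=\rho(\kappa_{\mathsf{bin}}e_t+\op(1))$ and $\|Vv\|^2=1+\op(1)$. Since $\tau\sim\rho\to0$, Equation~\eqref{eq:ratio} holds for the SVM too, and it yields the same limits. \qed

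\section{Technical lemmas}\label{app:lemmas}

Both lemmas and their proofs are textbook material \citep[see][Chapters~2 and~4]{V18}. We include them to keep the paper self-contained.

\begin{lemma}\label{lem:chi}
Let $g_1,\dots,g_N$ be independent standard Gaussians, and let $w\in\R^N$. If $x,h>0$ and $h\|w\|_\infty\le\frac14$, then
\[
\Pr\Bigl[\Bigl|\sum_kw_k(g_k^2-1)\Bigr|\ge x\Bigr]\le2\exp\bigl(-hx+2h^2\|w\|_2^2\bigr).
\]
\end{lemma}

\begin{proof}
For $|u|\le\frac14$, the power series of the logarithm gives
\[
\ln\EE e^{u(g_k^2-1)}=-u-\tfrac12\ln(1-2u)\le\frac{u^2}{1-2|u|}\le2u^2 .
\]
Apply Markov's inequality to $\exp\bigl(\pm h\sum_kw_k(g_k^2-1)\bigr)$.
\end{proof}

\begin{lemma}\label{lem:tall}
Let $M\in\R^{N\times k}$ have independent $\mathcal N(0,1/N)$ entries, where $k\ge1$ and $k/N\to0$. Then $M^\top M=I_k+\Op(\sqrt{k/N})$.
\end{lemma}

\begin{proof}
Put $S:=M^\top M-I_k$. Take a maximal $\frac14$-separated set of unit vectors in $\R^k$. Comparing volumes shows that it has at most $9^k$ points. Choose a unit vector $z$ with $|z^\top Sz|=\|S\|$, and a point $u$ of the set within $\frac14$ of $z$. Then
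\[
|z^\top Sz-u^\top Su|=|(z-u)^\top S(z+u)|\le\tfrac12\|S\|,
\]
so $\|S\|\le2|u^\top Su|$. For each fixed unit vector $u$, the variable $Nu^\top Su$ has the law of $\chi^2_N-N$. Let $0<\delta\le1$, and apply Lemma~\ref{lem:chi} with unit weights, $x=N\delta$ and $h=\delta/4$. A union bound gives
\[
\Pr\bigl[\|S\|\ge2\delta\bigr]\le2\cdot9^ke^{-N\delta^2/8}.
\]
For $\delta=c\sqrt{k/N}$, the right side is $2(9e^{-c^2/8})^k$. This tends to zero as $c\to\infty$, uniformly in $k\ge1$.
\end{proof}

\end{document}
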